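# Does the Model Validity Test Need More Than One Limit Theorem? A Short Proof of the Kukush–Mandel Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Measurement Error Model Validity (MEM-V) test of Kukush and Mandel rests on their theorem that the adjusted least squares estimator and the error variance estimator are jointly asymptotically normal, with a consistent sandwich estimator of the covariance matrix. A short, complete proof of this theorem is given. The estimating function is factored into three parts, which depend on the parameter, on the errors and on the covariates. All four statements then follow from one elementary limit lemma and the completion of a square. There is no Taylor expansion of the estimating equation, no Lyapunov or Lindeberg condition to check, and no truncation. Four moments of the errors suffice, and one of the original conditions on the covariates is not needed.

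**Key words**: measurement errors; functional model; adjusted least squares; asymptotic normality; sandwich estimator; Wald test.

## 1. INTRODUCTION

Least squares is biased when the covariates are measured with error. A classical remedy is to subtract the error covariance from the matrix of sample second moments, and the large sample theory of such corrections has a long history [1–3]. Its basic object is the model

$$y=c^Tx+e,\qquad w=x+\delta, \tag{1}$$

in which only $y$ and $w$ are observed. Kukush and Mandel [4] proposed to judge the validity of (1) by testing whether the variance of $e$ exceeds what measurement alone can explain. Their test is justified by the Theorem in Appendix 1 of [4], which is the subject of this note.

That theorem has two difficulties. The covariates are nonrandom, so the terms of the estimating equation are not identically distributed. Also, the sandwich estimator is evaluated at an estimated parameter, so its terms are not even independent. The proof in [4] follows the general scheme for estimating equations. It leaves to the reader the existence of the limiting covariance, the check of Lyapunov's condition, and the effect of the estimated parameter on the sandwich.

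The closest works show how such steps are usually filled in. For total least squares, Kukush and Tsaregorodtsev [5] expand the estimating function at the true parameter into products of covariates and errors. They use Lyapunov's theorem, and they treat the sandwich term by term with a weighted law of large numbers proved by truncation. For one covariate and an intercept, Martsynyuk [6] obtains Studentized limit theorems under four error moments and very general designs, using Lindeberg's condition and truncation. For ordinary least squares, the estimated parameter is removed from the sandwich by expanding the residuals and bounding the resulting terms [7, 8].

Here both difficulties are removed by writing the estimating function, for all parameter values $\vartheta$ at once, as

$$s(y_i,w_i;\vartheta)=L(\vartheta)\,Z_i\,a_i .$$

The matrices $Z_i$ are i.i.d., the vectors $a_i$ are nonrandom, and the polynomial matrix $L(\vartheta)$ can be taken outside every sum over $i$. Table 1 shows the effect.

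Table 1. Steps of the two proofs

| Step | In [4] | In this note |
|---|---|---|
| Consistency | Separate preliminary argument | By-product of normality |
| Linearization | Taylor expansion, remainder bound, rate of convergence | Exact identity |
| Normal limit | Lyapunov's theorem, moments of order above 4 | Lemma (a), proved directly |
| Limits of sample matrices | Law of large numbers | Lemma (b), deduced from (a) |
| Estimated parameter in the sandwich | Not discussed | Continuity of $L$ |

The individual tools are known. Part (a) of the Lemma is the central limit theorem for weighted sums [9, 10], with the usual characteristic function proof. Part (b) is a case of Raikov's theorem on sums of squares (see [11]). We derive it by inserting Gaussian multipliers, a standard device familiar from the multiplier bootstrap (see [8]). The exact formula for the error of the regression estimator is also standard [3, 8]. The contribution of this note is the reduction of the whole theorem to these few facts.

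Section 2 sets up the model and the estimators, and Section 3 displays the factorization for one covariate. After the Conclusion, Appendix 1 states the theorem and gives the entire proof. Appendix 2, which that proof does not use, weakens the conditions further.

Vectors are columns, $\|\cdot\|$ is the Euclidean (for matrices, Frobenius) norm, and $D^+$ is the pseudo-inverse of $D$. A bar is the average over $i=1,\dots,n$; for instance, $\overline{wy}=n^{-1}\sum_i w_iy_i$. Limits are taken as $n\to\infty$, and $\to^P$, $\to^d$ mean convergence in probability and in distribution.

## 2. ESTIMATION AND TESTING OF THE ERROR VARIANCE

### 2.1. The Model

As in [4], the observations are

$$y_i=c^Tx_i+e_i,\qquad w_i=x_i+\delta_i,\qquad i=1,\dots,n. \tag{2}$$

The vectors $c,x_1,x_2,\dots\in\mathbf R^m$ are nonrandom and unknown. The pairs $(e_i,\delta_i)$ are independent copies of a pair $(e,\delta)$ with two properties.

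(i) $e$ and $\delta$ are independent, centered and square integrable.

(ii) $\sigma^2:=Ee^2$ is positive and unknown, and $S:=E\delta\delta^T$ is known and may be singular.

The true parameter is $\theta=(c^T;\sigma^2)^T$. A generic parameter value is written $\vartheta=(b^T;r)^T$.

### 2.2. Estimators of the Parameters

Put

$$M=\overline{ww^T}-S,\qquad F(b)=\overline{(y-b^Tw)^2}-b^TSb. \tag{3}$$

The adjusted least squares estimator and the variance estimators of [4] are

$$\hat c=M^+\overline{wy},\qquad \tilde\sigma^2=F(\hat c),\qquad \hat\sigma^2=\max(0,\tilde\sigma^2). \tag{4}$$

Write $\hat\theta=(\hat c^T;\hat\sigma^2)^T$ and $\tilde\theta=(\hat c^T;\tilde\sigma^2)^T$. The associated estimating function is

$$s(y,w;\vartheta)=\begin{pmatrix}s_c\\ s_{\sigma^2}\end{pmatrix}=\begin{pmatrix}wy-(ww^T-S)b\\ (y-b^Tw)^2-b^TSb-r\end{pmatrix}, \tag{5}$$

and the estimating equation is

$$\sum_{i=1}^n s(y_i,w_i;\vartheta)=0,\qquad \vartheta\in\mathbf R^m\times[0,\infty). \tag{6}$$

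In the notation (3), it says that $Mb=\overline{wy}$ and $r=F(b)$.

### 2.3. Sandwich Estimator and Wald Test

Let $s_i=s(y_i,w_i;\theta)$ and $\hat s_i=s(y_i,w_i;\hat\theta)$. Define

$$A=-\lim\frac1n\sum_{i=1}^nE\,\frac{\partial s}{\partial\vartheta^T}(y_i,w_i;\theta),\qquad B=\lim E\,\overline{ss^T},\qquad \Sigma_\theta=A^{-1}BA^{-1}, \tag{7}$$

$$\hat A=\operatorname{diag}(M,1),\qquad \hat B=\overline{\hat s\hat s^T},\qquad \hat\Sigma_\theta=\hat A^+\hat B\hat A^+. \tag{8}$$

The diagonal blocks of $B$, of sizes $m$ and $1$, are denoted by $B_c$ and $B_{\sigma^2}$, and likewise for $\hat B$.

The MEM-V test rejects the hypothesis $\sigma^2\le\sigma_0^2$ when $\hat\sigma^2>\sigma_0^2+z_\alpha(\hat B_{\sigma^2}/n)^{1/2}$, where $z_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$. If $B_{\sigma^2}>0$, the Theorem gives

$$\sqrt n\,(\hat\sigma^2-\sigma^2)/\hat B_{\sigma^2}^{1/2}\to^dN(0,1).$$

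The test therefore has asymptotic level $\alpha$ and is consistent.

## 3. EXAMPLE: ONE COVARIATE

Let $m=1$. Collect the monomials of degree at most two in the data and in the covariate:

$$q=(1,w,y,w^2,wy,y^2)^T,\qquad a=(1,x,x^2)^T.$$

Then (5) reads $s=L(\vartheta)q$, and (1) gives $q=Za$, where

$$L(\vartheta)=\begin{pmatrix}Sb&0&0&-b&1&0\\ -Sb^2-r&0&0&b^2&-2b&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&0&0\\ \delta&1&0\\ e&c&0\\ \delta^2&2\delta&1\\ \delta e&e+c\delta&c\\ e^2&2ce&c^2\end{pmatrix}.$$

The matrix $Z$ does not involve $x$, and it is square integrable when the errors have four moments. Moreover, $\hat B=L(\hat\theta)\,\overline{qq^T}\,L(\hat\theta)^T$, and the middle factor contains no estimated quantity. The general proof uses only these features and never needs the entries of $L$ or $Z$.

## CONCLUSION

The theorem behind the MEM-V test reduces to three observations:

- the estimating function factors into a parameter part, an error part and a covariate part;
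- one central limit theorem gives both the normal limit of its average and the convergence of the sample matrices;
- the estimation error is given by an exact formula, because $F$ is quadratic.

The resulting proof covers every statement of the theorem, under weaker moment conditions than in [4].

## APPENDIX 1: THE THEOREM AND ITS PROOF

We keep the numbering of conditions from [4]. Three are used besides (i) and (ii).

(iii′) $Ee^4<\infty$ and $E\|\delta\|^4<\infty$.

(iv) $\overline{xx^T}$ converges to a nonsingular matrix $\mu_2$.

(v) $\overline{p(x)}$ has a finite limit for every monomial $p$ of degree 1, 3 or 4 in the coordinates of $x$.

Condition (iii) of [4] requires error moments of some order $\tau>4$, so it implies (iii′). Condition (vi) of [4], that $\overline{\|x\|^\tau}$ is bounded, is not used. The last two statements involve nondegeneracy conditions.

(vii) $B$ is nonsingular.

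(viii) $B_{\sigma^2}\ne0$.

(ix) $B_c$ is nonsingular.

**Theorem.** *Let (i), (ii), (iii′), (iv) and (v) hold, as they do under conditions (i)–(vi) of [4]. Then the limits in (7) exist, $A=\operatorname{diag}(\mu_2,1)$, and:*

1. *With probability tending to 1, equation (6) is solvable and $\hat\theta$ is its only solution. Moreover, $\hat\theta\to^P\theta$ and $\sqrt n(\hat\theta-\theta)\to^dN(0,\Sigma_\theta)$.*
2. *$\hat A\to^PA$, $\hat B\to^PB$ and $\hat\Sigma_\theta\to^P\Sigma_\theta$.*
3. *The asymptotic variance $v^2_{\sigma^2}$ of $\hat\sigma^2$ is the lower right entry of $\Sigma_\theta$, and it is positive under (viii). The asymptotic covariance matrix $\Sigma_c$ of $\hat c$ is positive definite under (ix).*
4. *$\Sigma_\theta$ is positive definite under (vii).*

We use Chebyshev's inequality, Slutsky's lemma, the continuous mapping theorem, and two textbook facts on characteristic functions (see [12], Chapter 2). The first is that a centered vector with finite covariance matrix $V$ has characteristic function $1-\frac12z^TVz+o(\|z\|^2)$ as $z\to0$. The second is Lévy's continuity theorem: pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution. Normal laws may be degenerate.

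**Lemma.** *Let $\xi_i=Z_ia_i$, where the $Z_i$ are i.i.d. random matrices with $E\|Z_1\|^2<\infty$, and the $a_i$ are nonrandom vectors such that $\overline{aa^T}$ converges. Then $\Gamma:=\lim E\,\overline{\xi\xi^T}$ exists, and:*

*(a) if $E\xi_i=0$ for all $i$, then $\sqrt n\,\bar\xi\to^dN(0,\Gamma)$;*

*(b) whether or not the $\xi_i$ are centered, $\overline{\xi\xi^T}\to^P\Gamma$.*

*Proof.* The limit exists because $E\,\overline{\xi\xi^T}=E\big(Z_1\,\overline{aa^T}\,Z_1^T\big)$.

(a) Subtracting $EZ_i$ from $Z_i$ does not change $\xi_i$, so assume $EZ_i=0$. The averages $\rho_n=\overline{\|a\|^2}$ converge. Hence $\|a_n\|^2/n=\rho_n-\frac{n-1}{n}\rho_{n-1}\to0$, and so

$$\max_{i\le n}\|a_i\|^2/n\to0. \tag{A1}$$

Fix a vector $t$, and let $\varphi$ and $V$ be the characteristic function and covariance matrix of $Z_1^Tt$. Near zero, $\varphi(z)=\exp\{-\frac12z^TVz+o(\|z\|^2)\}$. By (A1), this applies uniformly to the points $a_j/\sqrt n$, $j\le n$. Therefore

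$$E\exp\big(\mathrm i\,t^T\sqrt n\,\bar\xi\big)=\prod_{j=1}^n\varphi\Big(\frac{a_j}{\sqrt n}\Big)=\exp\Big\{-\tfrac12\,\overline{a^TVa}+o(1)\rho_n\Big\}.$$

Since $\overline{a^TVa}=t^T\big(E\,\overline{\xi\xi^T}\big)t\to t^T\Gamma t$, this proves (a).

(b) Take i.i.d. $N(0,1)$ variables $g_i$, independent of all the $Z_i$. The vectors $g_i\xi_i=(g_iZ_i)a_i$ are centered and have the same $\Gamma$, so (a) applies to them. Given the $Z_i$, the vector $\sqrt n\,\overline{g\xi}$ has law $N(0,\overline{\xi\xi^T})$. Thus, for $Y_n(t):=\exp\big(-\frac12t^T\,\overline{\xi\xi^T}\,t\big)$,

$$EY_n(t)=E\exp\big(\mathrm i\,t^T\sqrt n\,\overline{g\xi}\big)\to\exp\big(-\tfrac12t^T\Gamma t\big)\quad\text{for every }t.$$

Because $Y_n(t)^2=Y_n(\sqrt2\,t)$, the variance of $Y_n(t)$ tends to zero. So $Y_n(t)\to^P\exp(-\frac12t^T\Gamma t)$, and taking logarithms gives $t^T\,\overline{\xi\xi^T}\,t\to^Pt^T\Gamma t$ for every $t$. Both matrices are symmetric, so (b) follows by polarization. ∎

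*Proof of Statement 1.* Let $q_i$ be the vector of all monomials of degree at most two in $(y_i,w_i)$, and let $a_i$ be the corresponding vector for $x_i$. Both include the constant 1. By (5) and (2),

$$s(y_i,w_i;\vartheta)=L(\vartheta)q_i,\qquad q_i=Z_ia_i. \tag{A2}$$

Here $L$ is a nonrandom matrix of polynomials in $\vartheta$, and the entries of $Z_i$ are fixed polynomials of degree at most two in $(e_i,\delta_i)$. The $Z_i$ are thus i.i.d., and they are square integrable by (iii′). The entries of $\overline{aa^T}$ are sample moments of $x$ of order at most four, so they converge by (iv) and (v). By part (b) of the Lemma,

$$\overline{qq^T}\to^P\Gamma:=\lim E\,\overline{qq^T}. \tag{A3}$$

The matrix $\overline{ww^T}$ is a submatrix of $\overline{qq^T}$ and has expectation $\overline{xx^T}+S$. Hence

$$M\to^P\mu_2. \tag{A4}$$

Put $u_i=y_i-c^Tw_i=e_i-c^T\delta_i$. Then $Ew_iu_i=-Sc$ and $Eu_i^2=\sigma^2+c^TSc$, which says that $Es_i=0$. Part (a) of the Lemma, applied to $s_i=(L(\theta)Z_i)a_i$, gives

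$$\sqrt n\,\bar s\to^dN(0,B),\qquad B=L(\theta)\Gamma L(\theta)^T. \tag{A5}$$

Also, $-\partial s/\partial\vartheta^T=\begin{pmatrix}ww^T-S&0\\2s_c^T&1\end{pmatrix}$. Taking expectations at $\theta$ and averaging shows that $A=\operatorname{diag}(\mu_2,1)$.

By (A4), $M$ is invertible with probability tending to 1. On that event $\overline{wy}=M\hat c$, so that

$$F(b)=\overline{y^2}-2b^TM\hat c+b^TMb=\tilde\sigma^2+(b-\hat c)^TM(b-\hat c).$$

The two components of $\bar s$ are therefore

$$\bar s_c=M(\hat c-c),\qquad \bar s_{\sigma^2}=F(c)-\sigma^2=\tilde\sigma^2-\sigma^2+\bar s_c^{\,T}M^{-1}\bar s_c .$$

Equivalently,

$$\sqrt n\,(\tilde\theta-\theta)=\begin{pmatrix}M^{-1}&0\\-\bar s_c^{\,T}M^{-1}&1\end{pmatrix}\sqrt n\,\bar s. \tag{A6}$$

By (A5), $\bar s\to^P0$, so the matrix in (A6) tends to $A^{-1}$ in probability. Slutsky's lemma yields $\sqrt n(\tilde\theta-\theta)\to^dN(0,\Sigma_\theta)$, and in particular $\tilde\theta\to^P\theta$.

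Since $\sigma^2>0$, the event that $M$ is invertible and $\tilde\sigma^2>0$ has probability tending to 1. On it, $\hat\theta=\tilde\theta$ is the only solution of (6). Both limit relations therefore hold for $\hat\theta$.

*Proof of Statement 2.* Relation (A4) gives $\hat A\to^PA$. Since $A$ is invertible, also $\hat A^+\to^PA^{-1}$. By (A2), (A3) and the continuity of $L$,

$$\hat B=L(\hat\theta)\,\overline{qq^T}\,L(\hat\theta)^T\to^PL(\theta)\Gamma L(\theta)^T=B.$$

Hence $\hat\Sigma_\theta\to^P\Sigma_\theta$.

*Proof of Statement 3.* By Statement 1, $\Sigma_c$ and $v^2_{\sigma^2}$ are the diagonal blocks of $\Sigma_\theta$, namely $\mu_2^{-1}B_c\mu_2^{-1}$ and $B_{\sigma^2}$. The matrix $B$ is positive semidefinite, so each of its diagonal blocks is positive definite once it is nonsingular.

*Proof of Statement 4.* Under (vii), $B$ is positive definite, and so is the congruent matrix $A^{-1}BA^{-1}$. ∎

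## APPENDIX 2: WEAKER CONDITIONS ON THE COVARIATES

One additional estimate removes the third and fourth sample moments from (v). For one covariate with an intercept, it is already known that they are not needed [6].

**Proposition.** *The Theorem remains true if (v) is replaced by the convergence of $\bar x$ alone.*

*Proof.* Now take $a_i=(1;x_i^T)^T$, so that $\overline{aa^T}$ converges. We have

$$w_i=\begin{pmatrix}\delta_i&I_m\end{pmatrix}a_i,\qquad s_i=\begin{pmatrix}\delta_iu_i+Sc&u_iI_m\\u_i^2-Eu_i^2&0\end{pmatrix}a_i .$$

The Lemma gives (A4), the existence of $B$, and the limits $\sqrt n\,\bar s\to^dN(0,B)$ and $\overline{ss^T}\to^PB$. From these, everything except $\hat B\to^PB$ follows as in Appendix 1.

For that last claim, the first identity in (A2) gives

$$d_n^2:=\overline{\|\hat s-s\|^2}\le n\|L(\hat\theta)-L(\theta)\|^2\cdot n^{-1}\overline{\|q\|^2}.$$

The first factor is bounded in probability, because $L$ is polynomial and $\sqrt n(\hat\theta-\theta)$ converges in distribution. By (iii′) and (A1), there is a constant $C$ such that the expectation of the second factor is at most

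$$\frac Cn\Big(1+\overline{\|x\|^4}\Big)\le\frac Cn+C\,\overline{\|x\|^2}\,\max_{i\le n}\frac{\|x_i\|^2}{n}\to0 .$$

Thus $d_n\to^P0$. Since $\overline{\|s\|^2}\to^P\operatorname{tr}B$, the Cauchy–Schwarz inequality gives

$$\big\|\hat B-\overline{ss^T}\big\|\le d_n^2+2d_n\Big(\overline{\|s\|^2}\Big)^{1/2}\to^P0 .$$

Hence $\hat B\to^PB$. ∎

**Remark.** The exponent 4 in (iii′) cannot be lowered in general, because $B_{\sigma^2}$ is the variance of $(e-c^T\delta)^2$ and must be finite.
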